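# The cost of determinism in online conformal prediction: logarithmic coverage error with randomized sets of arbitrary shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an online prediction algorithm must keep its empirical coverage within $\kappa T^{-\beta}$ of $1-\alpha$ on every data sequence. We judge it by its cumulative training-conditional coverage error on i.i.d. data with a nonatomic score. Gui, Barber and Ma showed that the minimax error of deterministic algorithms has order $T^{\max\{1/2,\beta\}}$, with prediction sets of arbitrary shape. One might expect a random seed to be useless once coverage is conditioned on that seed.

We show that a seed lowers the minimax rate from $\sqrt T$ to $\log T$ for every $\beta<1/2$. The rate for $\beta\ge1/2$ remains $T^\beta$, so the phase transition becomes a jump. For $\beta<1/2$, the minimax mean squared error at round $t$ is $2\alpha(1-\alpha)/t^2+O(t^{-3})$. The sets attaining these rates are uninformative, so we also determine what randomization gains when sets must be short. For $\beta<1/2$, responses in $[0,1]$, and a score equal to the reciprocal of a conditional density bounded away from zero, we find the exact constant in front of $\sqrt T$ under each nontrivial local budget on length. It is smaller than the deterministic constant whenever the budget exceeds the oracle length.

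## 1 Introduction

Data points $Z_t=(X_t,Y_t)$ arrive one at a time in a measurable space $\mathcal Z=\mathcal X\times\mathcal Y$. Before seeing $Y_t$, an algorithm outputs a set $\mathcal C_t(X_t)\subseteq\mathcal Y$. It may use the history $H_t=(Z_1,\dots,Z_{t-1})$ and a seed $\zeta$ that is independent of the data.

Let $e_t(\zeta,h,z)$ indicate that the set built from seed $\zeta$ and history $h$ misses $z=(x,y)$. We assume only that this function is jointly measurable. An algorithm is *deterministic* if it ignores the seed. The target coverage is $1-\alpha\in(0,1)$. We write $\sigma^2=\alpha(1-\alpha)$ and $\mu f=\int f\,d\mu$.

### 1.1 The i.i.d. setting: coverage given the past and the seed

Fix a measurable score $s:\mathcal Z\to\mathbb R$ and put $s_t=s(Z_t)$. Let $\mathcal Q$ be the class of laws on $\mathcal Z$ under which the score is nonatomic, and assume it is nonempty. For i.i.d. data with law $\mu\in\mathcal Q$, define

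$$
p_t=\int e_t(\zeta,H_t,z)\,d\mu(z),\qquad 
\Delta_T(\mathcal C;\mu)=\sum_{t=1}^T\mathbb E_\mu|p_t-\alpha|. \tag{1}
$$

Thus $p_t$ is the miscoverage probability given the past data and the *entire* seed, as in Liang, Ren and Chen (2026a,b). Tossing a coin to choose between $\varnothing$ and $\mathcal Y$ gives $p_t\in\{0,1\}$ and linear error. Split conformal prediction has error of order $\sqrt T$.

For deterministic algorithms, $\Delta_T$ is also the expected disagreement with the closest exactly calibrated oracle (Gui, Barber and Ma, 2026, Lemma D.1).

### 1.2 The adversarial setting: a constraint on every sequence

Fix $\beta\in[0,1]$ and $\kappa\ge1/2$. Let $\mathcal A_{\beta,\kappa}$ contain the algorithms that satisfy

$$
\Big|\sum_{t=1}^T\big(\mathbf 1\{Y_t\notin\mathcal C_t(X_t)\}-\alpha\big)\Big|\le\kappa T^{1-\beta}
\qquad\text{for all }T\ge1, \tag{2}
$$

for every seed and every data sequence.

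Gui et al. (2026) enforce (2) by *truncation*. Given a baseline $\mathcal C$, the algorithm $\Gamma\circ\mathcal C$ outputs $\mathcal Y$ if a miss would violate (2), and $\varnothing$ if a cover would violate it. We call these rounds *forced*. On all other rounds it follows $\mathcal C$. They prove that truncated split conformal prediction attains the minimax rate $T^{\max\{1/2,\beta\}}$ among deterministic members of $\mathcal A_{\beta,\kappa}$.

### 1.3 Is the square-root rate unavoidable?

The two parts of that rate have different proofs. The $T^\beta$ lower bound holds under every law, so it survives averaging over a seed. The $\sqrt T$ lower bound uses Ramsey's theorem to find a law on which a given algorithm behaves like a function of ranks. Different seeds may need different laws.

Other square-root lower bounds restrict the shape of the sets (Areces et al., 2024; Liang et al., 2026a,b). The class of all randomized algorithms is covered by neither approach.

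**Core question.** How small can the error (1) be when the algorithm need not be deterministic and its sets need not have a simple shape?

The minimax rates are as follows.

| | Deterministic (Gui et al., 2026) | Randomized (this paper) |
|---|---|---|
| $0\le\beta<1/2$ | $\sqrt T$ | $\log T$ |
| $1/2\le\beta\le1$ | $T^\beta$ | $T^\beta$ |

The improvement comes from the birthday problem. A sample of size $t$ has about $t^2/2$ pairs, and its closest pair reveals a scale at which two fresh points collide with probability about $2/t^2$. Independent decisions on cells of that scale average out to within order $1/t$.

**Paper organization.** Section 2 gives the lower bound and an algorithm that matches it. Section 3 finds the optimal trade-off with set length, and gives a deterministic algorithm with bounded error on regular laws when $\beta<1/2$. Sections 4 and 5 discuss related work and limitations. The appendices contain the proofs.

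## 2 Coverage error of randomized algorithms

### 2.1 Hardness for arbitrary seeds and sets

Our first result does not use the constraint (2).

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For every randomized algorithm and every $T$, there is a finitely supported prior on $\mathcal Q$ under which, for all $t\le T$,*

$$
\mathbb E|p_t-\alpha|\ge\frac{\sigma}{t}-\frac{C}{t^{3/2}},
\qquad
\mathbb E(p_t-\alpha)^2\ge\frac{2\sigma^2}{t^2}-\frac{C}{t^3}.
$$

*In particular, $\sup_{\mu\in\mathcal Q}\Delta_T(\mathcal C;\mu)\ge\sigma\log T-3C$.*

The prior is a Wright–Fisher population whose individuals are shrinking cells of $\mathcal Z$. Going back in time, the ancestral lines of the data stay distinct for a scaled time of about $2/t^2$. We choose the cells so small that, during this period, almost every individual lies essentially inside or outside the prediction set. Resampling then acts on the miscoverage probability as genetic drift acts on an allele frequency. It adds variance about $2\sigma^2/t^2$, which the algorithm cannot offset.

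### 2.2 Hashing at the last separation attains the minimax rate

Fix an enumeration of the rationals. The first $k$ of them cut $\mathbb R$ into a partition $\Pi_k$ of $k+1$ intervals, with each cut point assigned to the interval on its left. A partition *separates* a finite set if no interval contains two of its points.

For a candidate score $u$ at round $t$, let $I_t(u)$ be the interval containing $u$ in the first partition that separates $s_1,\dots,s_{t-1},u$. If two of these numbers coincide, set $I_t(u)=\mathbb R$.

The seed consists of independent uniform variables $\zeta_{t,I}$ on $[0,1]$, one for each round and each of the countably many intervals. Given measurable functions $\phi_t(z)=\phi_t(H_t,z)\in[0,1]$, define

$$
\mathcal C^\phi_t(x)=\big\{y:\ \zeta_{t,\,I_t(s(x,y))}>\phi_t(x,y)\big\}. \tag{3}
$$

Each candidate $z$ is excluded with probability $\phi_t(z)$. Once the seed and history are fixed, the set is a fixed function of $x$. We write $\mathcal C^{\rm hash}$ for the choice $\phi_t\equiv\alpha$.

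**Theorem 2.2.** *Let $\mu\in\mathcal Q$ and $t\ge1$.*

*(a) The algorithm $\mathcal C^\phi$ satisfies*
$$\mathbb E_\mu(p_t-\mu\phi_t)^2\le\frac1{2t(t+1)}.$$

*(b) The algorithm $\mathcal C^{\rm hash}$ satisfies*
$$\mathbb E_\mu p_t=\alpha,\qquad \mathbb E_\mu(p_t-\alpha)^2=\frac{2\sigma^2}{t(t+1)}.$$

*(c) If $\alpha=1/2$, then $\mathcal C^{\rm hash}$ satisfies $\mathbb P_\mu(|p_t-\tfrac12|>u)=(1-2u)^{t-1}$ for $0\le u<1/2$. Hence $\mathbb E_\mu|p_t-\frac12|=1/(2t)$.*

Like the Beta law for conformal coverage, parts (b) and (c) are distribution-free identities. Their fluctuations have order $1/t$ instead of $1/\sqrt t$. Truncation now gives the constrained rates.

**Corollary 2.3.** *Let $R_T=\inf_{\mathcal C\in\mathcal A_{\beta,\kappa}}\sup_{\mu\in\mathcal Q}\Delta_T(\mathcal C;\mu)$.*

*(a) If $0\le\beta<1/2$, then*
$$\sigma\log T-O(1)\le R_T\le\sqrt2\,\sigma\log T+O(1),$$
*and $R_T=\frac12\log T+O(1)$ when $\alpha=1/2$. Moreover, for every $\alpha$,*
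$$\inf_{\mathcal C\in\mathcal A_{\beta,\kappa}}\sup_{\mu\in\mathcal Q}\mathbb E_\mu(p_t-\alpha)^2=\frac{2\sigma^2}{t^2}+O(t^{-3}).$$

*(b) If $1/2\le\beta\le1$, then $R_T\asymp T^\beta$.*

*The single algorithm $\Gamma\circ\mathcal C^{\rm hash}$ attains all the upper bounds. Implicit constants depend only on $\alpha,\beta,\kappa$.*

For deterministic algorithms, the constraint with $\beta=1/2$ costs nothing in rate. For randomized algorithms it raises the rate from $\log T$ to $\sqrt T$.

The prior in Theorem 2.1 has to depend on the algorithm. To see this, exclude each interval of a fixed $\Pi_k$ independently with probability $\alpha$. The mean squared error is $\sigma^2\sum_{I\in\Pi_k}\mu(s\in I)^2$, which tends to zero as $k\to\infty$ for each $\mu\in\mathcal Q$. Under any prior chosen in advance, dominated convergence and a suitable choice of seed give a deterministic algorithm with arbitrarily small average error.

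So without the constraint, every Bayes risk is zero, the randomized minimax risk has order $\log T$, and the deterministic minimax risk has order $\sqrt T$. In particular, no argument using a fixed prior could prove the $\sqrt T$ learning bound of Gui et al. (2026).

## 3 Comparing to split conformal prediction

### 3.1 The optimal trade-off with set length

The algorithm $\mathcal C^{\rm hash}$ excludes plausible and implausible responses equally often. We now require short sets.

In this subsection $\mathcal Y=[0,1]$. Let $\mu_0$ have a conditional density $f(y\mid x)$ bounded away from zero. Take $s=1/f$, and assume $\mu_0\in\mathcal Q$. Averaged over the feature law of $\mu_0$, the Lebesgue measure of the prediction set is

$$
\operatorname{len}_t=1-\int e_t(\zeta,H_t,z)\,s(z)\,d\mu_0(z).
$$

Among sets with coverage $1-\alpha$ under $\mu_0$, the population score threshold has the smallest length, which we call $L^*$. The expected length of $\mathcal C^{\rm hash}$ is $1-\alpha$.

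An algorithm has *length at most $L$ near $\mu_0$* if for each $\eta>0$ there are $\delta>0$ and $t_0$ such that

$$
\mathbb E_\mu\operatorname{len}_t\le L+\eta
\qquad\text{whenever } t\ge t_0\text{ and }\|d\mu/d\mu_0-1\|_\infty\le\delta .
$$

Define

$$
V(L)=\min\big\{\mu_0[(\phi-\alpha)^2]:\ \phi:\mathcal Z\to[0,1],\ \ \mu_0\phi=\alpha,\ \ 1-\mu_0(\phi s)\le L\big\}. \tag{4}
$$

**Theorem 3.1.** *In this setting, let $L^*\le L<1-\alpha$. Every randomized algorithm with length at most $L$ near $\mu_0$ satisfies*

$$
\liminf_{T\to\infty}\ \sup_{\mu\in\mathcal Q}\frac{\Delta_T(\mathcal C;\mu)}{\sqrt T}\ \ge\ \sqrt{\frac{8V(L)}{\pi}}.
$$

*For each $\beta<1/2$, there is an algorithm in $\mathcal A_{\beta,\kappa}$ with length at most $L$ near $\mu_0$ for which the limit exists and equals the right side.*

The constant function is infeasible in (4), so $V(L)>0$. Any fixed saving in length therefore restores the square-root rate, whatever the shape of the sets. At $L=L^*$ only the threshold rule is feasible, so $V(L^*)=\sigma^2$.

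For comparison, the unconstrained deterministic minimax error is exactly

$$
\sum_{t\le T}\frac1t\min_{0\le k\le t}\mathbb E|\mathrm{Bin}(t,\alpha)-k|\sim\sqrt{8\sigma^2T/\pi}
$$

(Gui et al., 2026, Appendix D.1). Deterministic algorithms cannot lower this constant by accepting longer sets. Randomized algorithms can: mixing the threshold rule with the constant $\alpha$ shows that $V(L)<\sigma^2$ for every $L>L^*$.

The initial gain is steep if the quantile function of $s$ under $\mu_0$ is Lipschitz near $1-\alpha$. Replace the threshold by a linear ramp over the quantile levels $[1-\alpha-h,\,1-\alpha+h]$. The variance falls by $h/3$, while the length grows by $O(h^2)$. Thus $V(L^*+\varepsilon)\le\sigma^2-c\sqrt\varepsilon$ for some $c>0$ and all small $\varepsilon$.

### 3.2 Deterministic algorithms on regular laws

Truncated split conformal prediction depends only on ranks. For $\beta<1/2$, its error therefore has order $\sqrt T$ under every law in $\mathcal Q$. A deterministic algorithm can do much better away from the worst case by extracting a seed from the order of the past scores.

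Let $\omega_\mu(\delta)$ be the largest probability that the score lies in an interval of length $\delta$.

**Proposition 3.2.** *Suppose that $s$ takes values in $[0,1]$ and $\beta<1/2$. There is a deterministic algorithm in $\mathcal A_{\beta,\kappa}$ such that, for all $\mu\in\mathcal Q$ and $T\ge1$,*

$$
\Delta_T(\mathcal C;\mu)\le C_{\alpha,\beta,\kappa}\min\Big\{\sqrt T,\ 1+\sum_{b\ge1}\sqrt{\omega_\mu(2^{-b})}\Big\}.
$$

This algorithm keeps the deterministic minimax rate. Its total error is bounded whenever the score has a Hölder continuous distribution function, for instance a bounded density. Like $\mathcal C^{\rm hash}$, it makes no attempt to produce short sets.

## 4 Related work

**Training-conditional coverage.** Vovk (2012) studies the training-conditional coverage of split conformal prediction. Areces et al. (2024) prove a square-root lower bound for score thresholds and intervals. Liang et al. (2026a) allow randomization under a structural restriction on the sets. Gui et al. (2026), the closest work to ours, allow arbitrary sets and require determinism. Our upper bounds are consistent with these results because they lie outside their assumptions.

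**Long-run coverage.** Guarantees of the form (2) go back to Gibbs and Candès (2021). Liang et al. (2026b) obtain the optimal root mean squared error $t^{-\min\{1/2,1-\beta\}}$ for sets consisting of boundedly many intervals. Corollary 2.3 shows that, without a shape restriction, the optimal exponent for $\beta<1/2$ is $1$. Liu (2026) studies the excess set size caused by hard cumulative coverage constraints. Theorem 3.1 instead trades size against training-conditional error.

**Hashing and resampling.** That randomization can be eliminated under finitely many known nonatomic laws is due to Dvoretzky, Wald and Wolfowitz (1951). Cotter, Narasimhan and Gupta (2019) use hashing to turn stochastic classifiers into fixed ones, and (3) follows that idea. The new ingredient is the data-dependent choice of cells, which gives an exact bound over all of $\mathcal Q$. Proposition 3.2 combines affine hashing (Carter and Wegman, 1979) with von Neumann's (1951) extraction of fair bits from pairs.

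Lower bounds based on resampling and the birthday problem appear in Barber (2020) and Lee and Barber (2021). Our proof iterates such a resampling step, which produces the genealogy studied by Kingman (1982). The approximation of a measurable algorithm on small cells follows Gui et al. (2026, Lemma D.2).

## 5 Discussion

For $\beta<1/2$, either determinism or a nontrivial length budget forces a worst-case error of order $\sqrt T$. Calibration alone costs order $\log T$. The logarithmic rate describes the limit of the criterion (1), and $\mathcal C^{\rm hash}$ is not a useful predictor. For informative sets, the gain from randomization is the smaller constant in Theorem 3.1.

Two questions are not settled here. For $\alpha\ne1/2$, we determine the constant in front of $\log T$ only within a factor $\sqrt2$, although the squared-error constant is sharp. We also do not identify the weakest condition on $\omega_\mu$ under which one deterministic algorithm can have bounded error.

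## Appendix A. Results on truncation

Put $w_\beta(T)=1$ for $\beta<1/2$ and $w_\beta(T)=T^\beta$ otherwise. We use three facts from Gui et al. (2026). Their Lemma D.1 converts the statements about oracle disagreement into statements about $\Delta_T$. The constants $c,K,T_1>0$ depend only on $\alpha,\beta,\kappa$.

**Fact A.1** (their Theorem A.1). If $\beta\ge1/2$, every deterministic $\mathcal C\in\mathcal A_{\beta,\kappa}$ has $\Delta_T(\mathcal C;\mu)\ge cT^\beta$ for every $\mu\in\mathcal Q$ and $T\ge T_1$.

**Fact A.2** (their Lemmas C.1 and C.2, and the proof of Lemma C.3). Truncation enforces (2) on every sequence. If the baseline's realized errors are i.i.d. $\mathrm{Bern}(\alpha)$, the expected number of forced rounds up to $T$ is at most $Kw_\beta(T)$. If also $\beta<1/2$, each round $t\ge T_1$ is forced with probability at most $2t\exp(-\kappa^2t^{1-2\beta}/2)$.

**Fact A.3** (their Theorem A.2). For deterministic $\mathcal C$ and $\mu\in\mathcal Q$,
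$$\Delta_T(\Gamma\circ\mathcal C;\mu)\le2\Delta_T(\mathcal C;\mu)+Kw_\beta(T).$$

## Appendix B. Proof of the lower bound

We prove Theorem 2.1. Fix the algorithm, the horizon $T$ and any $\mu_0\in\mathcal Q$. Let $N>T$ be a large integer and put $G=N^2$.

**Step 1: choose cells on which the algorithm is nearly constant.** We construct finite measurable partitions $\mathcal P_0=\{\mathcal Z\},\mathcal P_1,\dots,\mathcal P_G$. Each refines its predecessor, and all cells have positive $\mu_0$-mass. Let $\delta_g$ be the smallest cell mass in $\mathcal P_g$.

Let $e_{t,g}(\zeta,h,z)$ be the $\mu_0$-average of $e_t(\zeta,h,\cdot)$ over the $\mathcal P_g$-cell of $z$. Given $\mathcal P_{g-1}$, choose $\mathcal P_g$ so that

$$
\int e_{t,g}(1-e_{t,g})\,d\mathbb P_\zeta\,d\mu_0^{\otimes t}\le\frac{\delta_{g-1}^{\,T}}{N}
\qquad\text{for all }t\le T. \tag{5}
$$

To see that this is possible, note that the left side equals $\|e_t-e_{t,g}\|_2^2$. The function $e_{t,g}$ is the orthogonal projection of $e_t$ onto functions of $(\zeta,h)$ and the cell of $z$. The set $\{e_t=1\}$ can be approximated in measure by a finite union of rectangles with one side in $(\zeta,h)$ and the other in $z$. Refine $\mathcal P_{g-1}$ by all the $z$-sides, for all $t\le T$. Then merge each null cell into a positive cell with the same parent.

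**Step 2: build the prior.** Each generation $g=0,\dots,G$ has $N$ individuals, and individual $i$ carries a cell $B_{g,i}\in\mathcal P_g$. In generation $0$ every cell is $\mathcal Z$.

Each individual of generation $g\ge1$ independently chooses a uniform parent in generation $g-1$. It then chooses a $\mathcal P_g$-cell inside the parent's cell, with probabilities proportional to $\mu_0$. Set

$$
\mu=\frac1N\sum_{i=1}^N\mu_0(\,\cdot\mid B_{G,i}).
$$

This random law takes finitely many values. Each is absolutely continuous with respect to $\mu_0$, and so belongs to $\mathcal Q$.

**Step 3: mark the ancestors of the data.** The claims for $t\le2$ are trivial if $C$ is large. Fix $3\le t\le T$ and put $n=t-1$. Generate each of $Z_1,\dots,Z_n$ by choosing a uniform individual of generation $G$ and sampling from $\mu_0$ restricted to its cell. Mark the chosen individuals and all their ancestors. Let $\mathcal L$ record the indices along these $n$ ancestral lines.

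Let $D$ be the number of generations $g\ge1$ in which the $n$ lines are distinct. These are the generations after $g_0=G-D$. We have

$$
\mathbb P(D\ge d)=\prod_{j=1}^{n-1}(1-j/N)^d\qquad(0\le d\le G).
$$

Hence $S=D/N$ satisfies $\mathbb P(S\ge x)\le e^{-\binom n2x}$. As $N\to\infty$, it converges, with all positive moments, to an exponential variable of rate $\binom n2$.

In Steps 4–6, all probabilities and expectations are conditional on $\mathcal L$. In particular, put $r=\mathbb E[|p_t-\alpha|\mid\mathcal L]$.

**Step 4: write $p_t$ as the endpoint of a martingale.** For $g\ge g_0$, let $\mathcal F_g$ be generated by the seed, the history $H_t$, the cells of all marked individuals, and generations $0,\dots,g$.

Conditioning on $\mathcal L$ fixes the parent choices of marked individuals only. The marked cells and $H_t$ do not depend on any choice made by an unmarked individual. So for $g>g_0$, given $\mathcal F_{g-1}$, the $N-n$ unmarked individuals of generation $g$ still make independent choices as in Step 2.

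Define

$$
x_{g,i}=\mu_0\big(\{z:e_t(\zeta,H_t,z)=1\}\mid B_{g,i}\big),\qquad 
\bar x_g=\frac1N\sum_i x_{g,i}.
$$

Then $p_t=\bar x_G$. Given $\mathcal F_{g-1}$, the unmarked values $x_{g,i}$ are i.i.d. in $[0,1]$ with mean $\bar x_{g-1}$. With $\lambda=1-n/N$, we can therefore write $\bar x_g=\lambda\bar x_{g-1}+b_g+\xi_g$, where

$$
b_g=\frac1N\sum_{i\text{ marked}}x_{g,i},\qquad
\xi_g=\frac1N\sum_{i\text{ unmarked}}(x_{g,i}-\bar x_{g-1}).
$$

Each $b_g\in[0,1-\lambda]$ is $\mathcal F_{g_0}$-measurable, and $\mathbb E[\xi_g\mid\mathcal F_{g-1}]=0$. It follows that

$$
M_g:=\mathbb E[p_t\mid\mathcal F_g]=\lambda^{G-g}\bar x_g+\sum_{k=g+1}^G\lambda^{G-k}b_k,
\qquad M_g-M_{g-1}=\lambda^{G-g}\xi_g .
$$

Thus $M_g$ is a convex combination of $\bar x_g$, with weight $\lambda^{G-g}$, and numbers in $[0,1]$. This gives $|M_g-\bar x_g|\le1-\lambda^D\le nS$. By Jensen's inequality,

$$
\mathbb E|\bar x_g-\alpha|\le r+nS\qquad(g_0\le g\le G). \tag{6}
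$$

**Step 5: bound the variance of each increment.** For $g>g_0$ and unmarked $i$, put $u_g=\mathbb E[x_{g,i}(1-x_{g,i})\mid\mathcal F_{g-1}]$. The conditional variance $v_g$ of $M_g-M_{g-1}$ satisfies

$$
Nv_g=\lambda^{2(G-g)+1}\big[\bar x_{g-1}(1-\bar x_{g-1})-u_g\big]
\ \ge\ \sigma^2-|\bar x_{g-1}-\alpha|-u_g-\frac{nS}2. \tag{7}
$$

Here we used that the bracket lies in $[0,1/4]$, that $1-\lambda^{2D}\le2nS$, and that $x(1-x)$ is $1$-Lipschitz on $[0,1]$.

To bound $\mathbb Eu_g$, trace the ancestry of individual $i$. Its line meets a marked individual in one of the generations $g_0+1,\dots,g-1$ with probability at most $nS$.

Condition on a line that does not, and draw $Z$ from $\mu_0(\cdot\mid B_{g,i})$. After generation $g_0$, this line and the $n$ marked lines use distinct individuals. Given generation $g_0$, the points $Z_1,\dots,Z_n,Z$ are therefore independent, and each has law $\mu_0$ restricted to a cell of $\mathcal P_{g_0}$. Their joint density with respect to $\mu_0^{\otimes t}$ is at most $\delta_{g_0}^{-t}\le\delta_{g-1}^{-T}$.

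These points are independent of the seed, and $x_{g,i}=e_{t,g}(\zeta,H_t,Z)$. Hence (5) gives $\mathbb Eu_g\le1/N+nS/4$. Combining this with (6) and (7), and summing over the $D$ generations, we obtain

$$
\sum_{g=g_0+1}^G\mathbb E\Big(\frac{\sigma^2}N-v_g\Big)_+\le S\Big(r+2nS+\frac1N\Big). \tag{8}
$$

**Step 6: convert variance into error.** Put $W=S(\sqrt S+2nS+1/N)$ and $\varepsilon=n^{-3/2}$. We claim that

$$
\mathbb E[(p_t-\alpha)^2\mid\mathcal L]\ge\sigma^2S-W,\qquad
r\ge\sigma\sqrt{\frac{2S}\pi}-\varepsilon-\frac W\varepsilon-\frac{S}{\varepsilon^2\sqrt N}. \tag{9}
$$

Both bounds are immediate if $r>\sqrt S$. Otherwise the right side of (8) is at most $W$, and the first bound follows from orthogonality of martingale increments.

For the second bound we use Lindeberg's replacement method. Let $\mathsf N$ be standard normal, and set

$$
f_g(x)=\mathbb E|x-\alpha+\tau_g\mathsf N|,\qquad \tau_g^2=\varepsilon^2+\frac{\sigma^2(G-g)}N .
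$$

The second derivative of $f_g$ is twice a normal density with variance $\tau_g^2$. Hence $0\le f_g''\le1/\varepsilon$ and $|f_g'''|\le1/\varepsilon^2$. Also, $f_{g-1}(x)=\mathbb Ef_g(x+\sigma\mathsf N/\sqrt N)$.

Independence gives $\mathbb E[\xi_g^4\mid\mathcal F_{g-1}]\le N^{-2}$. So the martingale increment and $\sigma\mathsf N/\sqrt N$ both have conditional third absolute moment at most $N^{-3/2}$. Two Taylor expansions of $f_g$ at $M_{g-1}$ give

$$
\mathbb E[f_g(M_g)\mid\mathcal F_{g-1}]\ge f_{g-1}(M_{g-1})-\frac1\varepsilon\Big(\frac{\sigma^2}N-v_g\Big)_+-\frac1{\varepsilon^2N^{3/2}}.
$$

Take expectations and sum over $g>g_0$. Since $f_G(p_t)\le|p_t-\alpha|+\varepsilon$ and $\min_xf_{g_0}(x)\ge\sigma\sqrt{2S/\pi}$, this proves (9).

**Step 7: average over the ancestral lines.** By Step 3, as $N\to\infty$,

$$
\mathbb ES\to\frac2{n(n-1)},\qquad
\mathbb E\sqrt{\frac{2S}{\pi}}\to\frac1{\sqrt{n(n-1)}},\qquad
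\limsup\mathbb EW\le\frac{C'}{n^3},
$$

with $C'$ absolute. Average (9), and choose one $N$ large enough for all $3\le t\le T$. This gives both bounds in the theorem.

Finally, $\sum_{t\le T}1/t\ge\log T$ and $\sum_t t^{-3/2}<3$. The supremum over $\mu$ is at least the prior average, which proves the last assertion. ∎

## Appendix C. Proof of the hashing upper bound

For a finite set $A\subset\mathbb R$ and $u\notin A$, let $I_A(u)$ be the interval containing $u$ in the first partition $\Pi_k$ that separates $A\cup\{u\}$. Call $A\subseteq B$ *even in $B$* if every interval occurs an even number of times in the list $(I_A(u))_{u\in B\setminus A}$.

**Lemma C.1.** *Let $n,j\ge0$. Every set $B$ of $n+2j$ real numbers has exactly one subset of size $n$ that is even in $B$.*

### C.1 Proof of Theorem 2.2

Put $n=t-1$, and draw $2j$ fresh points independently from $\mu$. The $n+2j$ scores are exchangeable and almost surely distinct. By Lemma C.1,

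$$
\mathbb P\big(\text{each value of }I_t\text{ occurs an even number of times on the fresh scores}\big)=\binom{n+2j}{n}^{-1}. \tag{10}
$$

For $j=1$, this says that two fresh scores receive the same interval with probability $2/(t(t+1))$.

**Parts (a) and (b).** Let $d(z)=e_t(\zeta,H_t,z)-\phi_t(z)$. For fresh points $Z,Z'$,
$$\mathbb E(p_t-\mu\phi_t)^2=\mathbb E[d(Z)d(Z')].$$
Condition on the history and the two fresh points. Each factor is then a centered Bernoulli variable. If the two intervals differ, the factors are independent and the product has mean zero. If they agree, the mean is at most $1/4$, and it equals $\sigma^2$ when $\phi_t\equiv\alpha$. Now apply (10) with $j=1$. The identity $\mathbb Ep_t=\alpha$ in (b) holds because $d(Z)$ is centered.

**Part (c).** The signs $\epsilon_I=2\cdot\mathbf 1\{\zeta_{t,I}\le1/2\}-1$ are independent and fair, and
$$2p_t-1=\int\epsilon_{I_t(s(z))}\,d\mu(z).$$
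A product of these signs has mean one if each occurs an even number of times, and mean zero otherwise. By (10),

$$
\mathbb E(2p_t-1)^{2j}=\frac{n!\,(2j)!}{(n+2j)!}.
$$

These are the even moments of $\mathrm{Beta}(1,n)$, read as the constant $1$ when $n=0$. Even moments determine a law on $[0,1]$, so $|2p_t-1|$ has this law. ∎

### C.2 Proof of Lemma C.1

We use induction on $j$. For $j=0$, the only candidate is $A=B$, and it is even.

Let $j\ge1$. Each new cut increases the number of intervals that meet $B$ by at most one. Let $\Pi_k$ be the last partition that fails to separate $B$. It has exactly one interval containing two points of $B$, say $a$ and $b$. Every other interval contains at most one.

Suppose that $A$ contains $a$ or $b$. Choose $u\in B\setminus A$ such that $\{a,b\}\subseteq A\cup\{u\}$. Then $I_A(u)$ comes from a partition later than $\Pi_k$, so it contains no other point of $B$. It occurs exactly once in the list, and $A$ is not even.

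Suppose instead that $a,b\notin A$. Then $\Pi_k$ separates both $A\cup\{a\}$ and $A\cup\{b\}$. The points $a$ and $b$ lie together in every partition up to $\Pi_k$, so $I_A(a)=I_A(b)$. Thus $A$ is even in $B$ exactly when it is even in $B\setminus\{a,b\}$. The induction hypothesis finishes the proof. ∎

### C.3 Proof of Corollary 2.3

**Upper bounds.** Each round of $\mathcal C^{\rm hash}$ uses fresh seed variables, and the data alone determine which variable is used. Its realized errors are therefore i.i.d. $\mathrm{Bern}(\alpha)$.

Whether round $t$ is forced is determined by $(\zeta,H_t)$. So the conditional miscoverage $\hat p_t$ of the truncated algorithm satisfies

$$
|\hat p_t-\alpha|^q\le|p_t-\alpha|^q+\mathbf 1\{t\text{ is forced}\},\qquad q=1,2. \tag{11}
$$

Theorem 2.2 gives $\mathbb E|p_t-\alpha|\le\sqrt2\,\sigma/t$, the exact value $1/(2t)$ when $\alpha=1/2$, and the exact second moment. Together with (11) and Fact A.2, these prove all the upper bounds.

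**Lower bounds.** Theorem 2.1 gives those in part (a). For part (b), fix $\mu\in\mathcal Q$, apply Fact A.1 for each value of the seed, and average. ∎

## Appendix D. Proof of the trade-off with length

We prove Theorem 3.1. Write $V=V(L)>0$, and let $F_0$ be the distribution function of $s$ under $\mu_0$.

**Step 1: describe the minimizer.** The feasible set in (4) is nonempty, closed and convex in $L^2(\mu_0)$. The unique minimizer $\phi^*$ is the projection of the constant $\alpha$ onto it.

Conditioning on $s$ preserves feasibility and does not increase the objective. Hence $\phi^*=\psi(F_0(s))$ for some $\psi:[0,1]\to[0,1]$. The nondecreasing rearrangement of $\psi$ has the same mean and variance, and does not decrease $\mu_0(\phi^*s)$. We may therefore take $\psi$ nondecreasing.

Put $\chi=(\phi^*-\alpha)/\sqrt V$. This function is bounded, with $\mu_0\chi=0$ and $\mu_0(\chi^2)=1$. The projection inequality $\mu_0[(\phi-\phi^*)(\phi^*-\alpha)]\ge0$ gives

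$$
\mu_0(\phi\chi)\ge\sqrt V\qquad\text{for every feasible }\phi. \tag{12}
$$

Fix $0<\eta<\sqrt V$. There is $\eta'>0$ such that every measurable $\phi:\mathcal Z\to[0,1]$ satisfies

$$
|\mu_0\phi-\alpha|\le\eta'\ \text{ and }\ 1-\mu_0(\phi s)\le L+\eta'
\quad\Longrightarrow\quad\mu_0(\phi\chi)\ge\sqrt V-\eta. \tag{13}
$$

Otherwise, a weak subsequential limit of counterexamples with $\eta'\to0$ would be feasible and would violate (12).

**Step 2: reduce calibration to estimation.** Let $d\mu_\theta=(1+\theta\chi)\,d\mu_0$, and draw $\theta$ uniformly from $(-a,a)$. Choose $0<a\le\eta'$ so small that $a\|\chi\|_\infty\le\eta$ and that $\mathbb E_{\mu_\theta}\operatorname{len}_t\le L+\eta'$ for all $|\theta|<a$ and all $t$ beyond some $t_0$. Every $\mu_\theta$ lies in $\mathcal Q$. In Steps 2 and 3, expectations include the prior.

Abbreviate $e=e_t(\zeta,H_t,\cdot)$ and put $\gamma_t=\mu_0(e\chi)$. Cauchy–Schwarz gives $|\gamma_t|\le1/2$, and
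$$p_t=\mu_0e+\theta\gamma_t.$$
Both coefficients are functions of $(\zeta,H_t)$, and the seed is independent of $(\theta,H_t)$. Therefore

$$
\mathbb E\big[|p_t-\alpha|\mid\zeta,H_t\big]\ge|\gamma_t|\,m_t,
\qquad m_t=\inf_c\mathbb E\big[|\theta-c|\mid H_t\big]. \tag{14}
$$

Suppose that $t\ge t_0$ and $\mathbb E|p_t-\alpha|\le\eta'/2$. Then $\phi(z)=\mathbb E\,e_t(\zeta,H_t,z)$ has $|\mu_0\phi-\alpha|\le\eta'/2+a/2\le\eta'$. It also meets the length condition in (13). Hence

$$
\mathbb E|\gamma_t|\ge\mu_0(\phi\chi)\ge\sqrt V-\eta. \tag{15}
$$

**Step 3: bound the posterior spread.** The family $(\mu_\theta)$ is differentiable in quadratic mean, with Fisher information
$$0<\mathcal I(\theta)=\mu_0\Big[\frac{\chi^2}{1+\theta\chi}\Big]\le\frac1{1-\eta}.$$
Since $\mu_\theta\chi=\theta$, the sample mean of $\chi$ gives uniformly consistent tests. The prior density is continuous and positive on $(-a,a)$.

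Under these conditions the Bernstein–von Mises theorem applies (van der Vaart, 1998, Theorem 10.1). For each true $\theta$, the total variation distance between the posterior and a normal law with variance $1/((t-1)\mathcal I(\theta))$ tends to zero in probability.

Apply this to the bounded losses $\min\{\sqrt t\,|\theta-c|,K\}$, uniformly in $c$. Under a normal law, the expected loss is smallest when $c$ is the mean. Taking $K$ large, and using $\sqrt{1-\eta}>1-\eta$, gives

$$
\mathbb P\big(\sqrt t\,m_t\ge(1-\eta)\sqrt{2/\pi}\big)\longrightarrow1.
$$

On each round $t\ge t_0$, either $\mathbb E|p_t-\alpha|>\eta'/2$ or (15) holds. Since $\gamma_t$ is bounded, (14) yields

$$
\liminf_{t\to\infty}\sqrt t\ \mathbb E|p_t-\alpha|\ge(1-\eta)\sqrt{2/\pi}\,\big(\sqrt V-\eta\big).
$$

The prior does not depend on $t$. Summing over $t$ and letting $\eta\to0$ proves the lower bound.

**Step 4: construct the algorithm.** For $1\le j\le t$, put $\psi_{t,j}=t\int_{(j-1)/t}^{j/t}\psi(u)\,du$. Use (3) with

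$$
\phi_t(z)=\psi_{t,J_t(z)},\qquad J_t(z)=1+\#\{r<t:s_r<s(z)\}.
$$

Let $c_{t,j}=\psi_{t,j}-\alpha$. Then $\sum_jc_{t,j}=0$ and $t^{-1}\sum_jc_{t,j}^2\to V$.

Under any $\mu\in\mathcal Q$, the probabilities of the $t$ gaps determined by the past scores are uniform spacings. So, for independent standard exponential variables $E_j$,

$$
\mu\phi_t-\alpha\ \overset d=\ \frac{\sum_jc_{t,j}E_j}{\sum_jE_j},
\qquad
\mathbb E(\mu\phi_t-\alpha)^2=\frac{\sum_jc_{t,j}^2}{t(t+1)}.
$$

The weights are bounded, so the Lindeberg central limit theorem and Slutsky's lemma give $\sqrt t(\mu\phi_t-\alpha)\Rightarrow N(0,V)$. The second moments are bounded, so the first absolute moments converge. Theorem 2.2(a) then gives, uniformly over $\mathcal Q$,

$$
\mathbb E_\mu|p_t-\alpha|=\frac{\sqrt{2V/\pi}+o(1)}{\sqrt t}.
$$

Summing gives the stated constant.

**Step 5: check the length and enforce the constraint.** Take any sequence of rounds and laws with $t\to\infty$ and $\|d\mu/d\mu_0-1\|_\infty\to0$. For each $z$, the ratio $J_t(z)/t$ tends to $F_0(s(z))$ in probability. Since $\psi$ is monotone, it is continuous almost everywhere. Hence $\mathbb E_\mu\phi_t(z)\to\phi^*(z)$ for $\mu_0$-almost every $z$. The score is bounded, so
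$$\mathbb E_\mu\operatorname{len}_t\to1-\mu_0(\phi^*s)\le L.$$
Thus the algorithm has length at most $L$ near $\mu_0$.

The sequential ranks $J_t(Z_t)$ are independent, and each is uniform on $\{1,\dots,t\}$. Each round also uses a fresh seed variable. The realized errors are therefore i.i.d. $\mathrm{Bern}(\alpha)$. For $\beta<1/2$, Fact A.2 shows that truncation changes $\Delta_T$ by $O(1)$ and $\mathbb E_\mu\operatorname{len}_t$ by $o(1)$, uniformly over $\mathcal Q$. ∎

## Appendix E. Proof for deterministic algorithms

We prove Proposition 3.2.

**Step 1: extract a hash function from the past.** At round $t$, put $b=\lfloor(t-1)/8\rfloor$. Give a candidate score $u\in[0,1]$ the label

$$
\ell(u)=\big(\#\{r<t:s_r<u\},\ \lceil2^bu\rceil\big).
$$

There are at most $t(2^b+1)$ labels. For $t$ larger than an absolute constant, we can identify them with distinct elements of the field $\mathbb F$ of size $4^b$. On earlier rounds, output $\mathcal Y$.

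Use the $4b$ bits $\mathbf 1\{s_{2j-1}<s_{2j}\}$, $1\le j\le4b$, to form two elements $A,B\in\mathbb F$. Fix a subset $U\subset\mathbb F$ of size $\lfloor\alpha4^b\rfloor$. Exclude the candidate exactly when $A\,\ell(u)+B\in U$.

**Step 2: bound the error.** Under $\mu\in\mathcal Q$, the order of the past scores is uniform and independent of their sorted values. The map $\ell$ depends only on the sorted values. Given these, $A$ and $B$ are independent and uniform. The decisions for distinct labels are therefore pairwise independent, and each has mean within $4^{-b}$ of $\alpha$.

Two fresh scores have the same first label coordinate with probability $2/(t+1)$. They have the same second coordinate with probability at most $\omega_\mu(2^{-b})$. Thus

$$
\mathbb E_\mu(p_t-\alpha)^2\le16^{-b}+\frac14\min\Big\{\frac2{t+1},\ \omega_\mu(2^{-b})\Big\}.
$$

Take square roots and sum over $t$, noting that each value of $b$ occurs for eight rounds. This proves the bound for the untruncated algorithm. Truncation places it in $\mathcal A_{\beta,\kappa}$, and by Fact A.3 changes only the constant. ∎
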